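# Parity and critical behaviour of the glassy phase of maximum matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ou-Yang predicted that, for average degree $c>e$, the maximum matchings of a random graph fall into $e^{n\Sigma(c)}$ states which small rearrangements cannot join. We prove that this glassy phase occurs with probability tending to $1/2$. If the giant component of the Karp–Sipser core has even order, the predicted count is right. If it has odd order, the number of states is $2^\xi$ with $\xi$ asymptotically Poisson. In either case all states merge under rearrangements of size $O(\ln n)$. We also solve the cavity equation near the transition and prove that $\Sigma(c)\sim\kappa(c-e)^{11/6}$, with $\kappa\approx0.161$ given in closed form.

## 1. Introduction

The cavity method describes a glassy system by its complexity, the exponential growth rate of the number of its states. This rate is normally taken to be self-averaging. Zhou and Ou-Yang [1] applied the method to maximum matchings of a sparse random graph. They derived a complexity $\Sigma(c)$ and found numerically that it rises continuously from zero at $c=e$. Zdeborová and Mézard [2], also by the cavity method, interpreted $\Sigma$ as the entropy of the core left by leaf removal.

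Rigorous work has determined the size of a maximum matching [3–6], the free energy at positive temperature [7], and the rank of the core [8]. Connectivity under small rearrangements has been studied as an algorithmic problem [9, 10] and in dense graphs [11]. Two questions about the states of [1] do not seem to have been addressed. (1) Is their number self-averaging, even on the exponential scale? (2) What is the critical exponent of the transition?

The answer to the first question is no. The logarithm of the number of states, divided by $n$, converges in law to $\Sigma(c)$ times a fair coin. An odd core has an unmatched vertex, which can travel round the alternating cycles and flip them two edges at a time. An even core has none.

The answer to the second is $11/6$. The core has of order $(c-e)n$ vertices, and of order $(c-e)^{3/2}n$ of them have degree above two. The remaining factor $(c-e)^{1/3}$ arises because the logarithms of the cavity fields spread over a range of order $(c-e)^{-1/6}$. We find their limit law.

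Two methods are borrowed. The comparison argument for distribution functions follows the work of Morfe [12] and of Chen, Duquesne and Shi [13] on series–parallel resistances, where cube roots and $\zeta(3)$ also occur. Their problem is an evolution, whereas ours is a stationary front. The use of short augmenting paths to count perfect matchings is as in [14, 15]. Such paths were obtained for large $c$ in [16], and the appendix supplies what we need for every $c>e$.

## 2. Model and cavity calculations

Let $G=G(n,c/n)$, with $c>e$ fixed. The distance between two matchings is the size of their symmetric difference. Two maximum matchings lie in the same *$L$-state* if they are joined by a sequence of maximum matchings with successive distances at most $L$. Write $\mathcal N_L(H)$ for the number of $L$-states of a graph $H$. The definition in [1] allows either a finite $L$ or $L=n^\theta$ with $\theta<1$.

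Define $\lambda>0$ by
$$c=qe^\mu,\qquad q=\frac{\lambda}{e^\lambda-1},\qquad \mu=\frac{\lambda}{1-e^{-\lambda}}.$$
Here $\mu q=(\lambda/2)^2/\sinh^2(\lambda/2)<1$ and $d\ln c/d\lambda=(1-\mu q)/\lambda$. So $\lambda$ is well defined, and
$$\lambda^2\sim 24(c-e)/e\qquad(c\downarrow e).\tag{1}$$
The parameters of [1] are $p_2=q/c$ and $p_3=\lambda/c$. Put $\chi=e^\lambda-1$. Let $m$ and $D$ be Poisson$(\lambda)$ variables conditioned to be at least $1$ and at least $2$, respectively. The generating function $\varphi(s)=(e^{\lambda s}-1)/\chi$ of $m$ has $\varphi'(0)=q$ and $\varphi'(1)=\mu$.

With subscripts denoting independent copies, the cavity equation and complexity of [1] are
$$\tau\overset d=\frac1{\tau_1+\dots+\tau_m},\tag{2}$$
$$\Sigma(c)=-p_3(1+cp_2)\,\mathbb E\ln\tau-\frac c2p_3^2\,\mathbb E\ln(1+\tau_1\tau_2).\tag{3}$$
The formula printed in [1] has the opposite overall sign. This is evidently a misprint, since positive values are reported there.

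**Theorem 1.** *Equation (2) has a unique solution on $(0,\infty)$, and $0<\Sigma(c)<\infty$. As $c\downarrow e$,*
$$\Big(\frac{\lambda}{16\zeta(3)}\Big)^{1/3}\ln\tau\ \overset d\longrightarrow\ \int_{1/2}^{U}\frac{dv}{[v(1-v)]^{2/3}},\tag{4}$$
*where $U$ is uniform on $(0,1)$, and*
$$\Sigma(c)\sim\kappa\,(c-e)^{11/6},\qquad \kappa=\frac{(16\zeta(3))^{1/3}}{176\,e}\,\frac{\Gamma(4/3)^2}{\Gamma(8/3)}\Big(\frac{24}e\Big)^{11/6}.\tag{5}$$

To form the *core* $K$, repeatedly delete a leaf of $G$ together with its neighbour, and then discard isolated vertices. Let $K$ have $N$ vertices and $M$ edges, and let $K_0$ be its largest component. "Whp" means with probability tending to one.

**Theorem 2.** *Fix $c>e$ and let $n\to\infty$.*

*(a) The order of $K_0$ is even with probability tending to $1/2$.*

*(b) Condition on even order. If $2\le L\le a\ln n$ for a constant $a<1/\ln\mu$, then $n^{-1}\ln\mathcal N_L(G)\to\Sigma(c)$ in probability.*

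*(c) Condition on odd order. For fixed $L\ge2$, $\mathcal N_L(G)$ converges in law to $2^\xi$, where $\xi$ is Poisson with mean $\sum_{k>L,\ k\ \mathrm{even}}q^k/(2k)$. If $L\to\infty$, then $\mathcal N_L(G)=1$ whp.*

*(d) There is $C=C(c)$ such that whp $\mathcal N_L(G)=1$ for all $L\ge C\ln n$.*

For example, two-edge moves connect all maximum matchings with probability tending to $\frac12(1-q^2)^{1/4}e^{q^2/4}$.

### Known results

Given its vertex set and $M$, the core is uniform among graphs of minimum degree at least two. Moreover $N/n\to p_2(\chi-\lambda)$ and $2M/n\to p_2\lambda\chi$ in probability [3, 4, 8]. Its local limit is therefore the unimodular Galton–Watson tree with degree $D$.

For $z>0$ let $Z_H(z)=\sum_{\mathcal M}z^{|V(H)|-2|\mathcal M|}$, summed over all matchings of $H$. We use the following results of Alberici and Contucci [7]. The equation
$$Y\overset d=\frac1{z+Y_1+\dots+Y_m}\tag{6}$$
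has a unique solution in $[0,1/z]$. It is the limit of $Z_{T-o}/Z_T$ over truncations $T$ of the Galton–Watson tree with offspring $m$ and root $o$. This limit is almost surely analytic on $\operatorname{Re}z>0$, with nonnegative real part. In a graph which is a tree near $o$, the ratio $Z_{H-o}/Z_H$ lies between its values on successive truncations. Finally, in probability,
$$N^{-1}\ln Z_K(z)\to\mathbb E\ln(z+Y_1+\dots+Y_D)-\tfrac12\,\mathbb ED\;\mathbb E\ln(1+Y_1Y_2).\tag{7}$$

Under the corresponding Gibbs measure on $K$, the mean fraction of unmatched vertices thus tends to $\mathbb E[z/(z+Y_1+\dots+Y_D)]$. The empirical law of the edge probabilities tends to that of $Y_1Y_2/(1+Y_1Y_2)$.

### The cavity equation

**Lemma 1.** *Uniformly for $0<z\le1$ and $\lambda$ in a compact subset of $(0,\infty)$, we have $\mathbb P(|\ln Y|>s)=O(s^{-4})$. As $z\to0$, $Y$ converges in law to the unique solution $\tau$ of (2) on $(0,\infty)$.*

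*Proof.* For $i\le D$ put
$$\bar Y_i=\frac1{z+\sum_{j\ne i}Y_j},\qquad x_i=\frac{Y_i}{z+\sum_jY_j}=\frac{Y_i\bar Y_i}{1+Y_i\bar Y_i}.$$
Since $k\,\mathbb P(D=k)$ is proportional to $\mathbb P(m=k-1)$,
$$\mathbb E\sum_{i\le D}f(Y_i,\bar Y_i)=\mathbb ED\;\mathbb Ef(Y_1,Y_2)=\mathbb E\sum_{i\le D}f(\bar Y_i,Y_i).\tag{8}$$

*Tightness of $\ln Y$.* This is clear for $z$ bounded away from zero. Otherwise take a sequence along which $z\to0$, $\lambda$ converges, and $Y$ converges in law on $[0,\infty]$. The limit solves (2). Its masses $a$ at $\infty$ and $b$ at $0$ satisfy $a=\varphi(b)$ and $1-b=\varphi(1-a)$. Suppose $b>0$. Then $b<1$ because $a+b\le1$, and strict convexity of $\varphi$ gives $0<a<b$.

For $t>1$, (8) yields
$$\mathbb E\sum_ix_i1_{\{Y_i>t,\ \bar Y_i<1/t\}}=\mathbb E\sum_ix_i1_{\{Y_i<1/t,\ \bar Y_i>t\}}\le\mathbb P(Y_1,\dots,Y_D<1/t).$$
When at least two of the $Y_i$ tend to infinity, the sum on the left tends to one. Passing to the limit and then letting $t\to\infty$ gives $\mathbb P(\mathrm{Bin}(D,a)\ge2)\le\mathbb Eb^D$, that is,
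$$e^\lambda\big(1-e^{-\lambda a}(1+\lambda a)\big)\le e^{\lambda b}-1-\lambda b.$$
By the equations for $a$ and $b$, this reads $b\,\psi(\lambda a)\le a\,\psi(\lambda b)$, where $\psi(s)=1-s/(e^s-1)$. But $\psi$ is strictly concave with $\psi(0)=0$, so this contradicts $a<b$. Hence $a=b=0$.

*Tails.* Let $W(s)=\mathbb P(\ln Y<-s)$. By (6), $\mathbb P(\ln Y>s)\le\varphi(W(s))$. For large $s$, a union bound then gives
$$W(s)\le\mu\,\varphi\big(W(s-\ln 2s)\big)+\mathbb P(m>s).$$
By tightness and $\mu q<1$, the first term is at most $\rho W(s-\ln2s)$ for some $\rho<1$ and all large $s$. Induction gives $W(s)=O(s^{-4})$. The same argument applies to any solution of (2) on $(0,\infty)$.

*Uniqueness.* Let $\tau,\tau'$ be two such solutions. By the Schauder–Tychonoff theorem they have a coupling that is invariant when (2) is applied to both coordinates with the same $m$. Identity (8) then holds for pairs, with $z=0$.

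Put $r_i=\ln(\tau_i/\tau_i')$ and $\bar r_i=\ln(\bar\tau_i/\bar\tau'_i)$. Antisymmetry gives $\mathbb E\sum_i(x_i-x_i')(r_i-\bar r_i)=0$. We have $\tau_i/\bar\tau_i=x_i(1-x_i)(\sum_j\tau_j)^2$ and $\sum x_i=\sum x_i'=1$. Therefore
$$\mathbb E\sum_i(x_i-x_i')\big(f(x_i)-f(x_i')\big)=0,\qquad f(x)=\ln[x(1-x)].\tag{9}$$

The sum vanishes if $D=2$. If $D\ge3$ it is positive unless $x=x'$, which is the strict form of Vontobel's concavity of the Bethe entropy [17]. To check this, it suffices to show that $\sum f'(x_i)y_i^2>0$ on the open simplex whenever $y\ne0$ and $\sum y_i=0$. Up to relabelling, this is clear unless $x_1>1/2$ and $y_1\neq0$. In that case use Cauchy–Schwarz and the strict superadditivity of $1/f'(x)=x(1-x)/(1-2x)$ on $(0,1/2)$. They give $\sum_{i\ge2}f'(x_i)y_i^2>f'(1-x_1)y_1^2=-f'(x_1)y_1^2$.

Taking $D=3$ in (9), we get $r_1=r_2=r_3$ almost surely. These variables are independent, so $\tau/\tau'$ is constant. By (2) the constant equals its reciprocal. ∎

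Put $A=-\mathbb E\ln\tau$, $I=\mathbb E\ln(1+\tau_1\tau_2)$ and $B=\Sigma/p_2$. Then
$$B=(\chi+\lambda)A-\tfrac12\lambda\chi I.\tag{10}$$
All three are continuous in $\lambda$, by Lemma 1. The two terms in (10) nearly cancel as $\lambda\to0$. The next identity avoids this cancellation.

**Lemma 2.**
$$\frac{dB}{d\lambda}=\frac{\chi}{\chi+\lambda}\,B+\frac{\chi^2-\lambda^2e^\lambda}{2(\chi+\lambda)}\,I.\tag{11}$$

*Proof.* For independent $Y_i$ with an arbitrary law $\rho$ on $[0,1/z]$, define
$$\mathcal B_z(\lambda,\rho)=\sum_{k\ge2}\frac{\lambda^k}{k!}\mathbb E\ln(z+Y_1+\dots+Y_k)-\frac{\lambda\chi}2\mathbb E\ln(1+Y_1Y_2).$$
Let $\rho_\lambda$ solve (6), and put $B_z(\lambda)=\mathcal B_z(\lambda,\rho_\lambda)$. Define $A_z,I_z$ like $A,I$, with $Y$ in place of $\tau$. By Lemma 1 and (2), $(A_z,I_z,B_z)\to(A,I,B)$ as $z\to0$, boundedly on compact sets of $\lambda$.

Fix such a compact set, and first take $z$ large. Recursion (6) contracts the Wasserstein distance $W_1$ by the factor $\mu/z^2$, so $W_1(\rho_\lambda,\rho_{\lambda'})=O(|\lambda-\lambda'|)$. The first variation of $\mathcal B_z(\lambda,\cdot)$ at $\rho_\lambda$ is the function
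$$y\mapsto\lambda\chi\,\mathbb E\big[\ln(y+1/Y)-\ln(1+yY)\big],$$
which is constant. The second variation is $O(W_1^2)$, because the integrands have bounded mixed second derivatives. So $dB_z/d\lambda$ is the partial derivative of $\mathcal B_z$ in $\lambda$. Using $\mathbb E\ln(Y_1+1/Y_2)=I_z+A_z$, we get
$$B_z(\lambda_2)-B_z(\lambda_1)=\int_{\lambda_1}^{\lambda_2}\Big[\chi A_z+\tfrac12(\chi-\lambda e^\lambda)I_z\Big]d\lambda.$$

Both sides are analytic on $\operatorname{Re}z>0$. To see this, write $\ln(1+Y_1Y_2)=\ln(Y_1+1/Y_2)+\ln Y_2$ and use $(|z|+m/\operatorname{Re}z)^{-1}\le|Y|\le1/\operatorname{Re}z$ for domination. The identity therefore holds for all $z>0$. Let $z\to0$, differentiate, and eliminate $A$ by (10). ∎

### The critical region

We now let $\lambda\to0$. Put
$$\varepsilon=\Big(\frac\lambda{16\zeta(3)}\Big)^{1/3},\qquad X=\ln\tau,\qquad F(x)=\mathbb P(\varepsilon X<x),\qquad V(v)=v(1-v).$$
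The function $F$ is lower semicontinuous. The next lemma restricts the smooth functions that can touch it from below.

**Lemma 3.** *Fix $r,b_0>0$. Let $g$ be nondecreasing and $C^3$ on $[x-r,x+r]$, with its first three derivatives bounded in absolute value by $b\le b_0$. Suppose that $F\ge g$ on this interval, that $F(x)=g(x)=v$, and that $F(x)-F(x-y)\le b(1+y)^3$ for $y\ge r$. Then*
$$3g'(x)g''(x)\le(V^2)'(v)+O\big(\varepsilon b+\lambda V(v)\big),$$
*with a constant depending only on $r$ and $b_0$.*

*Proof.* Let $t=x/\varepsilon$, $\pi_k=\mathbb P(m=k)$ and $S_k=\ln(e^{X_1}+\dots+e^{X_k})$. Put
$$R_k=\mathbb P\big(\max_{i\le k}X_i<t\le S_k\big),\qquad R^*=\mathbb P\big(\max(X_1,X_2)\le-t<S_2\big).$$
Equation (2) says that $-X\overset d=S_m$. With $v^*=\mathbb P(-X<t)$, it gives
$$v^*=\varphi(v)-\sum_{k\ge2}\pi_kR_k,\qquad 1-v\le\varphi(1-v^*)-\pi_2R^*.$$
Since $\varphi'\le\mu$ on $[0,1]$,
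$$1-v-\varphi(1-\varphi(v))\le\mu\sum_{k\ge2}\pi_kR_k-\pi_2R^*.\tag{12}$$
We have $\varphi(v)=v-\frac\lambda2V+\frac{\lambda^2}{12}VV'+O(\lambda^3)$. The left side of (12) is analytic in $(\lambda,v)$ and vanishes at $v=0,1$. Expanding, it equals
$$-\frac{\lambda^2}{24}(V^2)'(v)+O(\lambda^3V(v)).$$

On the right side, $R_k\le k\,\mathbb P(t-\ln k\le X<t)=O(\varepsilon bk^2)$. Hence the terms with $k\ge3$ contribute $O(\lambda^2\varepsilon b)$.

For the remaining terms, let $\Omega=\{(s_1,s_2)\in[0,\infty)^2:e^{-s_1}+e^{-s_2}>1\}$. Its section at $s_1$ is an initial interval of length $-\ln(1-e^{-s_1})$. Hence $\int_\Omega1=\zeta(2)$ and $\int_\Omega s_1=\zeta(3)$, and all higher moments are finite. For $0\le s\le r/\varepsilon$ the hypothesis gives
$$\mathbb P(0<t-X\le s)\le g(x)-g(x-\varepsilon s),$$
$$\mathbb P(0\le-X-t<s)\ge q\,[g(x+\varepsilon s)-g(x)].$$
In the second line we used that the law of $-X$ is at least $q$ times the law of $X$, by the case $m=1$ of (2).

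Because the sections of $\Omega$ are initial intervals, we may apply these bounds to one coordinate at a time. With $\Omega_r=\Omega\cap[0,r/\varepsilon]^2$,
$$R_2\le\varepsilon^2\!\int_{\Omega_r}\!g'(x-\varepsilon s_1)g'(x-\varepsilon s_2)+O(be^{-r/\varepsilon}),\qquad R^*\ge q^2\varepsilon^2\!\int_{\Omega_r}\!g'(x+\varepsilon s_1)g'(x+\varepsilon s_2).$$
The error term covers the case where one coordinate exceeds $r/\varepsilon$, which forces the other below $2e^{-r/\varepsilon}$.

Apply Taylor's formula, with $\mu,q=1+O(\lambda)$. The terms in $\zeta(2)$ cancel, leaving
$$\mu R_2-R^*\le-4\zeta(3)\varepsilon^3g'(x)g''(x)+O(\varepsilon^4b).$$
As $\pi_2=\lambda/2+O(\lambda^2)$, the right side of (12) is at most $-\frac{\lambda^2}8g'(x)g''(x)+O(\lambda^2\varepsilon b)$. ∎

*Proof of Theorem 1.* Let $Q(u)=\inf\{x:F(x)\ge u\}$. We first show that, for all $u_0,u\in(0,1)$,
$$\limsup_{\lambda\to0}\,[Q(u)-Q(u_0)]\le\int_{u_0}^uV^{-2/3}.\tag{13}$$
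We compare $F$ with translates of a solution of $g'=h(g)^{1/3}$, $g(0)=u_0$. Such a solution satisfies $3g'g''=h'(g)$. In each case below we fix $h$, then a small $r>0$, and put $\theta_0=Q(u_0)+2r$.

*Case $u>u_0$.* On $[u_0/2,1)$ take $h=V^2-w$, where $w(v)=(V(v)^{-2}+\Lambda v)^{-1}$ and $\Lambda$ is large. Then $h(v)\asymp(1-v)^4$, and $-w'(v)$ is at least a positive multiple of $1-v$. Hence $1-g(y)\asymp(1+y)^{-3}$ on $[-r,\infty)$, and the first three derivatives of $g$ are $O(1-g)$.

For $\theta\ge\theta_0$ consider the condition
$$F(x)\ge g(x-\theta)\quad\text{for all }x\ge\theta-r.\tag{14}$$
The inequality is automatic, and strict, for $x<\theta$. Lemma 1 gives $1-F(x)=O_\lambda(x^{-4})$. So (14) holds for large $\theta$, and for $\theta$ in a bounded set it can fail only at bounded $x$.

Take the least $\theta\ge\theta_0$ for which (14) holds. If $\theta>\theta_0$, lower semicontinuity gives a point $x\ge\theta$ of equality. Put $v=F(x)$. Lemma 3 applies with $b=C(1-v)$; its last hypothesis follows from (14) and $1-g(y)\asymp(1+y)^{-3}$. It yields $-w'(v)\le O(\varepsilon)(1-v)$, which is false for small $\lambda$. Thus (14) holds with $\theta=\theta_0$.

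*Case $u<u_0$.* On $[-1/2,1]$ take $h(v)=V(v)^2+\eta(1+v)$, with $\eta>0$. Define $y_0<0$ by $g(y_0)=-1/2$, and take $r$ so small that $g(y_0+r)<0$. Consider the condition that $F(x)\ge g(x-\theta)$ for $\theta+y_0\le x\le\theta_0$. It is vacuous for large $\theta$.

If the least admissible $\theta\ge\theta_0$ exceeded $\theta_0$, there would be a point $x$ of equality. There $0\le F(x)<u_0$, so $\theta+y_0+r\le x\le Q(u_0)$. Lemma 3, with a constant $b\geq1$, would give $\eta\le O(\varepsilon)$. So for small $\lambda$ the condition holds with $\theta=\theta_0$.

In both cases $Q(u)\le Q(u_0)+2r+\int_{u_0}^uh^{-1/3}$ for small $\lambda$. Letting $r\to0$, and then $\Lambda\to\infty$ or $\eta\to0$, proves (13).

Exchanging $u$ and $u_0$ shows that $Q(u)-Q(u_0)$ converges to the integral in (13). So $\varepsilon X-Q(1/2)$ converges in law to the right side of (4), which we call $\Xi$. This variable is symmetric, and the laws of $X$ and $-X$ differ by at most $1-q\to0$ in total variation. Hence $Q(1/2)\to0$, proving (4).

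Condition (14), with $u_0=1/2$ and $\theta=\theta_0$, gives $\mathbb P(\varepsilon X>x)=O(x^{-3})$ uniformly for small $\lambda$. Also $\mathbb P(X<-t)\le\mathbb P(X>t)/q$. Thus $\varepsilon X$ is uniformly integrable, and
$$\varepsilon I\to\mathbb E(\Xi_1+\Xi_2)_+=\mathbb E(\Xi_1-\Xi_2)_+=\int_0^1V\cdot V^{-2/3}=\frac{\Gamma(4/3)^2}{\Gamma(8/3)}.$$

Now $A,I=O(\lambda^{-1/3})$, so (10) gives $B(0+)=0$. Both coefficients in (11) are positive, and hence $B>0$ for every $\lambda>0$. As $\lambda\to0$, the first coefficient is bounded and the second is asymptotic to $\lambda^3/48$. Integrating,
$$B\sim\frac{(16\zeta(3))^{1/3}}{176}\,\frac{\Gamma(4/3)^2}{\Gamma(8/3)}\,\lambda^{11/3}.$$
Since $p_2\to1/e$, (5) follows from (1). ∎

### Counting the states

Recall the Gallai–Edmonds decomposition of a graph $H$ [18]. The set $\mathsf D$ consists of the vertices missed by some maximum matching, $\mathsf A$ of their other neighbours, and $\mathsf C$ of the remaining vertices. Every maximum matching matches $\mathsf A$ into $\mathsf D$ and restricts to a perfect matching of $H[\mathsf C]$. The first part of the next proof is essentially the argument of Ito et al. [9].

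**Lemma 4.** *For $L\ge2$ we have $\mathcal N_L(H)=\mathcal N_L(H[\mathsf C])$. Consequently $\mathcal N_L(G)=\mathcal N_L(K)$.*

*Proof.* Restriction to $\mathsf C$ does not increase distances, and every move inside $\mathsf C$ lifts to $H$. It therefore suffices to join two maximum matchings that agree on $\mathsf C$ by two-edge moves.

Their symmetric difference consists of even paths and cycles. A path is flipped by sliding the unmatched vertex along it. A cycle avoids $\mathsf C$, so it meets $\mathsf D$, and some alternating path reaches it from an unmatched vertex. This path first meets the cycle through a non-matching edge $uv$, with $v$ on the cycle. Slide the unmatched vertex to $u$, then round the cycle, then back to $u$ and to its starting point. Only the cycle has changed.

Next let $x$ be a leaf with neighbour $y$, and put $H'=H-x-y$. Writing $\nu$ for the matching number, we have $\nu(H)=\nu(H')+1$ and $\nu(H-v)=\nu(H'-v)+1$ for $v\in H'$. So $\mathsf D(H)$ and $\mathsf D(H')$ agree on $H'$. Also $y\notin\mathsf D(H)$, and $x\in\mathsf D(H)$ exactly when $y$ has a neighbour in $\mathsf D(H')$. Thus $\mathsf C(H)$ is either $\mathsf C(H')$ or $\mathsf C(H')\cup\{x,y\}$. In the second case every perfect matching of it contains $xy$. Leaf removal therefore preserves $\mathcal N_L$. ∎

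**Lemma 5.** *We have $\mathbb E(-1)^N\to0$.*

*Proof.* Let $n_0$ count the isolated vertices of $G$. Let $J$ count the core vertices that have degree two in $G$, and $J'$ those of them that lie in no triangle. Then $\mathbb E(J-J')=O(1)$.

Choose an isolated vertex and use it to subdivide an edge of the core. The same leaf removals remain valid, so $N$ and $J$ both increase by one. The probability of the graph is multiplied by $c/(n-c)$. There are $n_0M$ ways to perform this operation, and $J'$ ways to undo it. For every function $f$, therefore,
$$\mathbb E\Big[\frac{c\,n_0M}{n(n-c)}f(N+1,J+1)\Big]=\mathbb E\Big[\frac{J'}nf(N,J)\Big].$$
The prefactor on the left converges in $L^1$ to a constant $\alpha>0$. Taking $f=\alpha-J/n$ gives $\mathbb E(\alpha-J/n)^2\to0$. Taking $f=(-1)^N$ then gives $2\alpha\,\mathbb E(-1)^N\to0$. ∎

The next two lemmas are proved in the appendix. The existence of the matching in Lemma 6 is due to Frieze and Pittel [5]; we need its last assertion in addition.

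**Lemma 6.** *Whp every component of $K$ other than $K_0$ is a cycle, and $K_0$ has a matching that misses at most one vertex. Whp, if $K_0$ has odd order, then $\mathsf C(K_0)=\varnothing$.*

**Lemma 7.** *There is $C=C(c)$ such that whp, for every $j\ge1$, every matching of $K$ of size $\nu(K)-j$ has an augmenting path of length at most $C\ln(eN/j)$.*

*Proof of Theorem 2.* Condition on typical values of $N$ and $M$, and use the pairing model described in the appendix. The expected number of isolated $k$-cycles is at most $(q+o(1))^k/(2k)$, uniformly in $k$. Apply the method of moments jointly with the numbers of loops and double edges. It shows that, given simplicity, the counts for $k\ge3$ converge to independent Poisson variables with means $q^k/(2k)$.

This limit does not depend on the parity of $N$. By Lemmas 5 and 6, the parity of $|K_0|$ is therefore asymptotically uniform and independent of these counts. This proves (a).

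The number $\mathcal N_L$ is multiplicative over components. A cycle has two states if its length is even and exceeds $L$, and one state otherwise. If $K_0$ is odd, Lemmas 4 and 6 give $\mathcal N_L(K_0)=1$ whp. This proves (c).

For (b), let $Z^*$ be the number of maximum matchings of $K$. By (7), $n^{-1}\ln Z_K(z)\to B_z\,p_2$, and this tends to $\Sigma$ as $z\to0$. Since $Z^*z^{N-2\nu(K)}\le Z_K(z)$ and $N-2\nu(K)=o(n)$, we have $\ln Z^*\le n\Sigma+o(n)$ whp.

Conversely, fix $\delta>0$. By Lemma 1 and Markov's inequality, for small $z\leq1$, whp at least half of $Z_K(z)$ comes from matchings that miss at most $\delta N$ vertices. By Lemma 7, each of these is within distance
$$C\sum_{j\le\delta N}\ln(eN/j)=O(\delta\ln(1/\delta))\,N$$
of a maximum matching. Hence $Z_K(z)\le Z^*e^{\delta'n}$, where $\delta'\to0$ as $\delta\to0$. It follows that $n^{-1}\ln Z^*\to\Sigma$.

If $K_0$ is even, it thus has $e^{n\Sigma+o(n)}$ perfect matchings whp. A move between two of them changes only edges that lie on cycles of length at most $L$. The expected number of such edges is $O\big(\sum_{k\le L}(\mu+o(1))^k\big)=o(n)$. Each state of $K_0$ therefore contains $e^{o(n)}$ matchings, proving (b).

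For (d), unwind the symmetric difference of two maximum matchings of $K$ one component at a time, as in [14]. This joins them by matchings of size at least $\nu(K)-1$, with successive distances at most two. By Lemma 7, each matching in the sequence is within distance $O(\ln n)$ of a maximum matching. Replacing it by that matching, and using Lemma 4, proves (d). ∎

## 3. Conclusion

The complexity of Zhou and Ou-Yang counts the states correctly for half of all samples. In the other half, one unmatched vertex connects all maximum matchings of the giant core component. The two halves have the same local limit and the same core entropy, so neither quantity detects the difference.

The two definitions of a state allowed in [1] are also inequivalent. Finite rearrangements leave the glass intact in the even case, while rearrangements of size $n^\theta$, $\theta>0$, destroy it. The states merge on the scale $\ln n$; we have not determined the constant.

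Near $c=e$ the rescaled cavity fields have a distribution function solving $F'=[F(1-F)]^{2/3}$. Together with the exact identity (11), this gives the exponent $11/6$.

## Appendix: structure of the core

Condition on typical $N$ and $M$. Take independent Poisson degrees $d_v$, conditioned to be at least two and to sum to $2M$, and pair the half-edges uniformly. Conditioned on being simple, the result has the law of $K$. Simplicity has probability bounded away from zero, so we may work with this pairing model.

By Chebyshev's inequality and the local limit theorem for $\sum d_v$, we have $N^{-1}\sum_vf(d_v)\to\mathbb Ef(D)$ for every $f$ of at most exponential growth. Fix $\theta>1$ with $\theta^3\mu q<1$. If $k/N$ is small enough, any $k$ prescribed pairs occur with probability at most $(\theta/2M)^k$. For each fixed $r$, whp only $o(N)$ vertices have a cycle in their $r$-neighbourhood.

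An *alternating forest* is a rooted forest in $K$ in which each vertex of odd depth has exactly one child. A path, possibly closed, is *thin* if every second interior vertex has degree two in $K$. For a vertex set $R$, let $R^+$ be the set of vertices with a neighbour in $R$. The following four properties hold whp.

**(A1)** *For each $\delta>0$ there is $\epsilon>0$ such that any $s\le\epsilon N$ vertices span at most $(1+\delta)s$ edges.*

Take $\delta\le1$ and $k=\lceil(1+\delta)s\rceil$. The expected number of violating sets of size $s$ is at most
$$\frac{(\sum_v2^{d_v})^s}{s!}(2k)^k\Big(\frac\theta{2M}\Big)^k\le\big(C(s/N)^\delta\big)^s.$$
These bounds sum to $o(1)$.

**(A2)** *There are $\epsilon,\gamma,C_1>0$ with the following property. If an alternating forest has $j$ roots and $s$ even vertices, where $C_1j\ln(eN/j)\le s\le\epsilon N$, then at least $\gamma s$ of its even vertices have degree at least three in $K$.*

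Give each non-root even vertex weight $\theta$ if its degree is two, and weight $\theta y$ otherwise. Since $\theta^3\mu q<1$, we can choose $W$ large and then $y\in(0,1)$ small so that
$$\theta^3\,\frac{\sum_vd_v(d_v-1)}{2M}\cdot\frac{\sum_vd_v\,y^{1_{\{d_v\ge3\}}}(1+W)^{d_v-1}}{2M}\le W.$$
Count each edge with a factor $\theta/2M$. By induction on depth, the possible branches at one half-edge of an even vertex have total weight at most $W$. The expected total weight of the small forests with $j$ roots is therefore at most $(\sum_v(1+W)^{d_v})^j/j!\le(CN/j)^j$.

Choose $\gamma\in(0,1)$ with $\theta y^\gamma>1$. A violating forest has weight at least $\theta^{-j}(\theta y^\gamma)^s$. For large $C_1$, one exists with probability at most $(j/eN)^j$, and these bounds sum to $o(1)$.

**(A3)** *For some $\epsilon>0$, no subgraph $H$ with at most $\epsilon N$ edges has all of the following properties:*

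- *it has minimum degree at least two;*
- *it has more edges than vertices;*
- *it is cut into thin paths by its vertices of $H$-degree at least three, together with at most two others.*

Count each edge with a factor $\theta/2M$ again. The possible thin paths between two given half-edges have total weight at most
$$\frac{2\theta}{2M}\sum_{\ell\ge0}\theta^\ell(\mu+o(1))^{\lceil\ell/2\rceil}(q+o(1))^{\lfloor\ell/2\rfloor}\le\frac CN.$$
If $H$ has $x\ge1$ more edges than vertices, it has $k\le2x+2$ cutting vertices and $k+x$ paths. The expected number of such $H$ is at most
$$\sum_{k\le2x+2}\frac{(\sum_v2^{d_v})^k}{k!}\big(2(k+x)\big)^{k+x}\Big(\frac CN\Big)^{k+x}\le\Big(\frac{C'x}N\Big)^x.$$
These bounds sum to $o(1)$ over $x\le\epsilon N$.

**(A4)** *For each $\epsilon>0$ there is $\eta>0$ such that $|R^+|\ge|R|+\eta N$ whenever $\epsilon N\le|R|\le(1-\epsilon)N$.*

Label each vertex by $\ell(v)=(1_R(v),1_{R^+}(v))$. Call an edge *bad* unless the label of one end is the reverse of the label of the other. Every bad edge has an orientation $(u,v)$ with $u\in R^+$ and $v\notin R$. We first show that there are at least $\beta N$ bad edges, for some $\beta>0$.

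Fix an arbitrary labelling, and let $\sigma_\ell$ be the fraction of half-edges with label $\ell$. Choose the $2k\le2\beta N$ half-edges of the bad edges, and let $n_\ell$ count the other half-edges with label $\ell$. The number of compatible pairings is at most
$$\Big((2k)!\prod_\ell n_\ell!\Big)^{1/2}\le4^k\Big(\prod_\ell(2M\sigma_\ell)!\Big)^{1/2},$$
out of $(2M-1)!!\ge((2M-1)!)^{1/2}$. By Stirling's formula, the probability of at most $\beta N$ bad edges is at most $e^{\beta'N}\prod_v\sigma_{\ell(v)}^{d_v/2}$, where $\beta'\to0$ as $\beta\to0$.

Since $d_v\ge2$, the sum of these products over labellings with a given $\sigma$ is at most
$$(\max\sigma)^{M-N}\sum_{\text{labellings}}\ \prod_v\sigma_{\ell(v)}\le(\max\sigma)^{M-N}.$$
In our range $\max\sigma\le1-\epsilon N/M$. Also $M-N$ is of order $N$, and there are only polynomially many $\sigma$. A union bound proves the claim for small $\beta$.

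Let $x_{uv}$ be the Gibbs edge probabilities at activity $z$. By Lemma 1 and the statements following (7), there is $\omega>0$, independent of $z\le1$, such that whp at most $\beta N/2$ edges have $x_{uv}<\omega$. Choose $z$ so small that whp the mean number of unmatched vertices is at most $\omega\beta N/4$. Then
$$|R^+|\ge\sum_{v\in R}\sum_ux_{uv}+\sum_{u\in R^+,\,v\notin R}x_{uv}\ge|R|-\frac{\omega\beta N}4+\frac{\omega\beta N}2.$$

*Proof of Lemma 6.* Let $|S|=o(N)$. A union $R$ of components of $K-S$ has $|R^+|\le|R|+|S|$. By (A4), $K-S$ therefore has a component with $N-o(N)$ vertices. Taking $S=\varnothing$ and using (A1) and (A3), we see that all components of $K$ other than $K_0$ are cycles.

Let $d$ be the number of vertices missed by a maximum matching of $K_0$. We must exclude two cases: $d\ge2$, and $d=1$ with $\mathsf C\ne\varnothing$. A *barrier* is a set $S$ such that $K_0-S$ has $|S|+d$ odd components. The set $\mathsf A$ is a barrier. In the second case, connectivity gives an edge $aw$ with $a\in\mathsf A$ and $w\in\mathsf C$, and $\mathsf A\cup\{w\}$ is also a barrier. Extend $\mathsf A$, or $\mathsf A\cup\{w\}$ respectively, to a maximal barrier $S$. Every component of $K_0-S$ is then factor-critical [18]. In particular it is a single vertex or has minimum degree at least two.

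Only $o(N)$ of these components contain a cycle. The singletons thus form an independent set $R$ with $|R^+|\le|S|\le|R|+o(N)$. Property (A4) excludes independent sets of size $\lceil N/2\rceil$, and then forces $|R|=o(N)$. Hence $|S|=o(N)$, and the components other than the largest have $o(N)$ vertices in total.

Call these components *pieces*, each attached to its neighbours in $S$. In the second case count the edge $aw$ as one more piece, attached to $a$ and $w$. In both cases there are more than $|S|$ pieces, each with at least one attachment. Take a minimal family of pieces that has more members than attachment vertices, and let $S'$ be its set of attachment vertices. By minimality, each vertex of $S'$ is attached to at least two members.

Let $H$ consist of $S'$, these pieces, and the edges joining them to $S'$. Its minimum degree is at least two. Each piece contributes more edges than vertices outside $S'$, so $H$ has more edges than vertices. By minimality $H$ is connected, and by (A1) it has $o(N)$ edges.

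Cut $H$ at its vertices of degree at least three, and at $a$ and $w$ if present. A vertex of a non-singleton piece that has a neighbour in $S'$ has degree at least three. So each resulting path is the edge $aw$, or lies inside one piece, or has an interior alternating between $S'$ and singletons. All these paths are thin, contradicting (A3). ∎

*Proof of Lemma 7.* Take $C_1\ge64/\gamma$ in (A2). Decrease $\epsilon$ so that (A1) holds with $\delta=\gamma/21$ for sets of size up to $5\epsilon N$. Let $\eta\le\epsilon$ be given by (A4) for $\epsilon/2$, and choose $r$ with $8\epsilon(1+\gamma/64)^{-r}\le\eta/4$.

A matching $\mathcal M$ of size $\nu(K)-j$ has $j$ disjoint augmenting paths. Put $\ell=\lceil C_1\ln(eN/j)\rceil$. If $j\ell>2^{-r}\epsilon N$, then $j/N$ is bounded below, and one of the paths has bounded length. If one of them has fewer than $4\ell$ vertices, we are also done. Otherwise their first and last $2\ell-1$ vertices form two disjoint alternating forests $T_1,T_2$. Each has $j$ unmatched roots and $s=j\ell$ even vertices, and each odd vertex is matched to its child.

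*Growth to linear size.* Suppose that $j\ell\le s\le\epsilon N$. By (A2), at least $\gamma s/2$ edges outside the forests meet even vertices of $T_i$. Let $X_i$ be the set of their ends outside both forests. If $|X_i|\le\gamma s/8$, then $T_1\cup T_2\cup X_i$ has at most $5s$ vertices. The edges it spans outnumber its vertices by at least $\gamma s/2-2j-\gamma s/8>\gamma s/4$. This contradicts (A1), so $|X_i|>\gamma s/8$.

If $X_i$ contains an unmatched vertex, we have an augmenting path through $T_i$. Otherwise $X_i$ meets at least $\gamma s/16$ edges of $\mathcal M$, all disjoint from the forests. Attach $\lfloor\gamma s/32\rfloor$ of them to each forest, using different edges for the two. This multiplies $s$ by a factor between $1+\gamma/64$ and $2$, and increases the depth by at most two. After at least $r$ and at most $O(\ln(eN/j))$ rounds we reach $\epsilon N<s\le2\epsilon N$.

*Joining the forests.* Let $U$ be the vertex set of the forests $r$ rounds before the end, so that $|U|\le\eta N/4$. Put $r'=4r+\lceil4/\eta\rceil$. Let $W$ consist of $U$, the unmatched vertices, the vertices with a cycle in their $r'$-neighbourhood, and the partners of the latter. There are $2j+o(N)$ unmatched vertices. We may assume $j\le\eta N/16$, since otherwise some augmenting path has bounded length. Then $|W|\le\eta N/2$.

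Let $R_0$ be the set of even vertices of $T_1$ outside $W$. Obtain $R_{t+1}$ from $R_t$ by adding the partners of the vertices of $R_t^+\setminus W$. By (A4), $|R_t|$ increases by at least $\eta N/2$ per step until it exceeds $(1-\epsilon/2)N$. Within $2/\eta$ steps, therefore, $R_t$ contains the partner of an even vertex of $T_2$ outside $W$. Continuing up $T_2$ gives an alternating walk from a root of $T_1$ to a root of $T_2$.

This walk begins and ends with disjoint paths inside $U$. Its middle part avoids $U$, has length at most $r'$, and contains a vertex outside $W$. It is thus a non-backtracking walk in a tree, and repeats no vertex. The whole walk is an augmenting path of length $O(\ln(eN/j))$. ∎
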